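# Deriving the Recency Heuristic: Optimal Eligibility Traces for Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An eligibility trace specifies how strongly each future temporal-difference error corrects a value estimate. In off-policy learning, long traces contract quickly but have high variance, and many rules have been proposed for cutting them. Which rule is best? Could an estimator do better by violating the recency heuristic, or by not using a trace at all? In this paper, we solve the trade-off between contraction and variance when rewards may depend on history. For all dynamics, policies, and discount factors, we prove that: 1) every return estimator, linear or not, is matched or beaten by a trace satisfying the recency heuristic, 2) the optimal trace is importance sampling capped by a Gittins index, and 3) a simple model-free trace is within a factor of two of this optimum. Whenever the critic's error is at most the noise level, this last trace attains the minimax error of off-policy evaluation at every sample size, up to a universal constant. We also find the exact minimax rate when importance sampling has infinite variance, and show that all per-decision traces can be polynomially slower.

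## 1 Introduction

A temporal-difference (TD) method in reinforcement learning (RL) must decide how much each past decision should learn from a new prediction error. The usual answer is the *recency heuristic*: credit should fade as the decision recedes into the past (Sutton, 1984; 1988). Daley et al. (2024) showed that this heuristic characterizes convex combinations of $n$-step returns and therefore guarantees contraction. They also showed that large violations can diverge, whereas mild ones need not. Convergence alone thus cannot tell us whether the heuristic is the right way to assign credit, or which of the many rules satisfying it to use.

The choice matters most in off-policy learning, where importance sampling removes bias at the cost of possibly infinite variance. Tree Backup (Precup et al., 2000) and Retrace (Munos et al., 2016) control the variance by cutting the trace separately at each decision. Munos et al. (2016) also suggested letting small importance ratios compensate for large ones, and Daley et al. (2023) developed such *trajectory-aware* traces with convergence guarantees and favorable experiments. Rowland et al. (2020) showed that a trade-off between contraction, variance, and fixed-point bias is unavoidable. To our knowledge, the best achievable trade-off has not been determined.

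The statistical theory of off-policy evaluation has a corresponding gap. In bandits, finite-sample minimax errors are known up to constants (Wang et al., 2017; Ma et al., 2022). In sequential problems without exploitable Markov structure, the main benchmark is a Cramér–Rao bound (Jiang & Li, 2016), which becomes infinite when the policies differ too much for the horizon (Kallus & Uehara, 2022). This is the regime in which cutting traces is essential. Hu & Wager (2023) obtained polynomial minimax rates for a related average-reward problem, in the worst case over policies with a given overlap bound. There, a fixed window of importance ratios is already rate optimal.

The goal of this paper is to find the best estimator for *each* pair of policies. We first show that the recency heuristic follows from optimality, even when nonlinear estimators are allowed to compete. We then identify the optimal trace exactly. Because it can depend on the dynamics, we introduce a model-free trace that measures recency on an importance-weighted clock, and prove that it is nearly optimal both for one backup and for evaluation from any number of trajectories. Finally, we compute the exponent of the curse of horizon and show that trajectory awareness can improve it by an arbitrarily large factor.

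## 2 Background

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, with transition probabilities $p$ and discount factor $\gamma\in(0,1)$. The agent follows a behavior policy $b$ and evaluates a target policy $\pi$, where $b(a|s)>0$ whenever $\pi(a|s)>0$. Write $Y_t=(S_t,A_t)$ and $H_t=(Y_0,\dots,Y_t)$. Trajectories start from a fixed pair $y_0$. We use $\mathbb E$ for expectations under $b$ and $\mathbb E_\pi$ for expectations under $\pi$.

The importance ratio is $\rho_t=\rho(Y_t)=\pi(A_t|S_t)/b(A_t|S_t)$. The discounted importance weight is $x_t=\gamma^t\rho_1\cdots\rho_t$, with $x_0=1$. For any function $g$,

$$\mathbb E[x_t\,g(H_t)]=\gamma^t\,\mathbb E_\pi[g(H_t)].\tag{1}$$

**Off-Policy Returns and the Recency Heuristic.** The agent has a critic $q\colon\mathcal S\times\mathcal A\to\mathbb R$, whose TD errors are

$$\delta_t=R_t+\gamma\sum_a\pi(a|S_{t+1})\,q(S_{t+1},a)-q(Y_t).$$

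A *trace* is a sequence of real functions $z_t=z_t(H_t)$ with $\sum_t\mathbb E|z_t|<\infty$. We absorb the discount into the trace, so its return is

$$G^z=q(y_0)+\sum_{t\ge0}z_t\delta_t.$$

The *cuts* of a trace are $c_0=1-z_0$ and $c_t=\gamma\rho_tz_{t-1}-z_t$ for $t\ge1$. Importance sampling, $z_t=x_t$, has no cuts. A trace satisfies the *recency heuristic* if

$$z_t\ge0\quad\text{and}\quad c_t\ge0\qquad\text{for all }t\ge0.$$

This is the condition of Daley et al. (2023), except that we allow $z_0<1$, which acts as a step size. Daley et al. (2024) identified it as the off-policy form of their weak recency heuristic.

**Per-Decision and Trajectory-Aware Traces.** A trace is *per-decision* if $z_t=k_t(Y_t)z_{t-1}$ for some real functions $k_t$, and *stationary* if, in addition, $k_t$ does not depend on $t$. Per-decision traces include every convex combination of importance-sampled $n$-step returns. General traces are called trajectory aware; an example is Recency-Bounded Importance Sampling (RBIS; Daley et al., 2023). Table 1 lists the main cases.

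| Name | $z_t$ | Type |
|---|---|---|
| Importance sampling with decay | $\gamma\lambda\rho_tz_{t-1}$ | Stationary per-decision |
| Tree Backup | $\gamma\lambda\pi(A_t\mid S_t)z_{t-1}$ | Stationary per-decision |
| Retrace | $\gamma\lambda\min\{1,\rho_t\}z_{t-1}$ | Stationary per-decision |
| RBIS | $\min\{\gamma\rho_tz_{t-1},(\gamma\lambda)^t\}$ | Trajectory aware |
| Index trace (Section 5) | $\min\{\gamma\rho_tz_{t-1},\theta I(Y_t)\}$ | Trajectory aware |
| Clock trace (Section 6) | $x_t/(1+X_t/\theta)$ | Trajectory aware |

*Table 1: Existing off-policy traces and the two derived in this paper.*

## 3 Formalizing the Contraction-Variance Trade-Off

In this section, we define contraction and variance without assuming anything about the form of the estimator. Fix $p,b,\pi,\gamma,q$ and a noise level $\sigma\colon\mathcal S\times\mathcal A\to(0,\infty)$. Write $\sigma_t=\sigma(Y_t)$ and $\sigma_{\min}=\min_y\sigma(y)$.

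**Definition 1 (Environment).** An environment $M$ specifies the law of each reward $R_t$ given $(H_t,S_{t+1})$. Rewards are conditionally independent given the state-action path, have uniformly bounded means, and satisfy $\operatorname{Var}[\delta_t\mid H_t]\le\sigma_t^2$. The true value and the critic's error are

$$q_M(H_t)=\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^kR_{t+k}\Bigm|H_t\Big],\qquad \|q_M-q\|=\sup_{t,H_t}|q_M(H_t)-q(Y_t)|.$$

The supremum is over histories that can occur under $b$.

Dependence on history models state aliasing, or a state space so large that different histories never merge. Every such environment is a Markov decision process on a larger state space, and the usual contraction guarantees for traces apply to it. If rewards are known to be Markov in a small observed state, marginalized importance sampling (Liu et al., 2018) can exploit this, and our lower bounds do not apply.

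**Definition 2 (Modulus and Variance).** A *return estimator* $G$ is any measurable, possibly randomized, function of one trajectory. Its *contraction modulus* $\beta(G)$ is the smallest $\beta$ such that

$$\big|\mathbb E[G]-q_M(y_0)\big|\le\beta\,\|q_M-q\|\qquad\text{in every environment }M.$$

Its *variance* $V(G)$ is the supremum of $\operatorname{Var}[G]$ over environments with $q_M=q$.

The estimator may be nonlinear and may depend on $p$. Variance is measured at the fixed point, but the following lemma shows that this controls it elsewhere too. We abbreviate $\beta(z)=\beta(G^z)$ and $V(z)=V(G^z)$.

**Lemma 1.** *For every trace,*

$$\beta(z)=\sum_{t\ge0}\mathbb E|c_t|,\qquad V(z)=\sum_{t\ge0}\mathbb E[\sigma_t^2z_t^2].$$

*If $z$ satisfies the recency heuristic, then in every environment*

$$\operatorname{Var}[G^z]\le\big(1+2\|q_M-q\|/\sigma_{\min}\big)^2\,V(z).$$

*Proof.* See Appendix A.1. ∎

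We write $M_0$ for the environment in which $\delta_t=\sigma_t\xi_t$, where the $\xi_t$ are independent standard normal variables. In $M_0$, the critic is exact.

## 4 Only Traces Satisfying the Recency Heuristic Are Admissible

Could a violation of the recency heuristic reduce variance enough to justify itself? Could a nonlinear operation, such as clipping the TD errors? The next theorem rules out both.

**Theorem 1.** *For every return estimator $G$ with finite modulus and variance, there is a trace $z$ satisfying the recency heuristic such that*

$$\beta(z)\le\beta(G)\qquad\text{and}\qquad V(z)\le V(G).$$

*The second inequality is strict unless $G=G^z$ almost surely in $M_0$.*

*Proof.* See Appendix A.2. ∎

The proof first projects $G$ onto the returns that are linear in the TD errors. This is a sequential version of the information-inequality approach to bias-variance trade-offs (Low, 1995). It then repairs the resulting trace $u$ by setting

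$$z_0=\min\{u_0^+,1\},\qquad z_t=\min\{u_t^+,\gamma\rho_tz_{t-1}\},\tag{2}$$

where $u^+=\max\{u,0\}$. The repair needs no model. Any trace that violates the heuristic can therefore be replaced, at no cost, by one with smaller eligibilities and no worse contraction.

## 5 Which Trace Is Optimal?

Theorem 1 leaves a large family of candidates. To choose among them, consider running importance sampling from a pair $y$ and bootstrapping at a stopping time $\tau$. This return has modulus $\mathbb E_\pi[\gamma^\tau]$. The most contraction obtainable in this way per unit of variance is

$$I(y)=\sup_{\tau\ge1}\ \frac{1-\mathbb E_\pi[\gamma^\tau\mid Y_0=y]}{\mathbb E\big[\sum_{t<\tau}\sigma_t^2x_t^2\mid Y_0=y\big]},\tag{3}$$

where $\tau$ ranges over bounded stopping times. This is an index in the sense of Gittins (1979). It lies between $(1-\gamma)/\sigma(y)^2$ and $1/\sigma(y)^2$.

**Definition 3 (Index Trace).** For $\theta>0$, let

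$$z_0^\star=\min\{1,\theta I(y_0)\},\qquad z_t^\star=\min\{\gamma\rho_tz_{t-1}^\star,\ \theta I(Y_t)\}.$$

**Theorem 2.** *As $\theta$ ranges over $(0,\infty)$, the modulus $\beta(z^\star)$ takes every value in $(0,1)$. Every return estimator with $\beta(G)\le\beta(z^\star)$ satisfies*

$$V(G)\ge V(z^\star),$$

*with equality only if $G=G^{z^\star}$ almost surely in $M_0$.*

*Proof.* See Appendix A.3. ∎

The optimal rule makes no cut until the accumulated trace reaches a cap. Recursions of this shape were proposed by Munos et al. (2016) and Daley et al. (2023), and related barrier solutions are familiar in stochastic control (Bank & El Karoui, 2004). Theorem 2 shows that the shape is optimal among all estimators and identifies the cap. Unlike the cap in RBIS, it does not decay with time.

If $\sigma$ is constant and the ratio has the same distribution in every state, then $I$ is constant, so the optimal trace needs no model. In the on-policy case with constant $\sigma$, it reduces to $z_t^\star=(1-\beta)\gamma^t$, with variance $\sigma^2(1-\beta)^2/(1-\gamma^2)$. Apart from discounting, this eligibility curve is flat. That agrees with the experiments of Daley et al. (2024), in which longer tails performed better at a fixed modulus.

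## 6 Is a Model of the Dynamics Necessary?

In general, the index depends on importance ratios that have not yet been observed. The agent faces a problem like ski rental (Karlin et al., 1988): it can keep paying variance for an unknown time, or pay once in bias by cutting. This suggests cutting according to the cost accumulated so far.

**Definition 4 (Clock Trace).** Let $X_t=\sum_{k=0}^t\sigma_k^2x_k$. For $\theta>0$, the clock trace is

$$z_t^\theta=\frac{x_t}{1+X_t/\theta}.$$

The clock $X_t$ runs quickly when importance weights are large and slowly when they are small. If $\sigma$ is constant, it can be absorbed into $\theta$, leaving a one-parameter rule that uses only the observed ratios. For a single decision, this kind of shrinkage resembles implicit exploration (Kocák et al., 2014) and harmonic weight correction (Metelli et al., 2021).

Let $N$ be independent of the trajectory, with $\Pr(N\ge t)=\gamma^t$, and define

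$$\Psi(\theta)=\mathbb E_\pi\left[\frac{X_N}{X_N+\theta}\right].$$

This function decreases continuously from $1$ to $0$, while $\theta\Psi(\theta)$ increases.

**Theorem 3.** *The clock trace satisfies the recency heuristic, with $\beta(z^\theta)=\Psi(\theta)$ and $V(z^\theta)\le\theta\Psi(\theta)$. Conversely, every return estimator satisfies*

$$\frac{\beta(G)}{\Psi(\theta)}+\frac{V(G)}{\theta\Psi(\theta)}\ge1\qquad\text{for all }\theta>0.$$

*In particular, no estimator has both less than half the modulus and less than half the variance of a clock trace.*

*Proof.* See Appendix A.4. ∎

So far, we have compared single backups. An algorithm with many trajectories could also refit its critic, normalize weights across trajectories, or learn a model. To account for all such algorithms, define the minimax error

$$\mathcal R_n=\inf_{\hat q}\ \sup_{M:\ \|q_M-q\|\le\epsilon}\ \mathbb E\big[(\hat q-q_M(y_0))^2\big].$$

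Here $\epsilon>0$, and $\hat q$ is any estimator that knows $p$ and observes $n$ independent trajectories. Let $r_n\in(0,1)$ be the unique solution of

$$r_n=\Psi(n\epsilon^2r_n).\tag{4}$$

**Theorem 4.** *The following hold for all dynamics, policies, discount factors, and sample sizes.*

*(a) $\mathcal R_n\ge\frac3{40}\epsilon^2r_n^2$.*

*(b) The average of $n$ clock returns with $\theta=n\epsilon^2r_n$ has worst-case mean squared error at most $\big[1+(1+2\epsilon/\sigma_{\min})^2\big]\epsilon^2r_n^2$. Hence, if $\epsilon\le\sigma_{\min}$,*

$$\tfrac3{40}\,\epsilon^2r_n^2\le\mathcal R_n\le10\,\epsilon^2r_n^2.$$

*(c) If $\epsilon\le\sigma_{\min}$ and $n\ge4$, then $\theta$ can be chosen from the data, without knowledge of $p$, so that an average of clock returns has worst-case mean squared error at most $C\mathcal R_n$ for a universal constant $C$.*

*Proof.* See Appendix A.5. ∎

The difficulty of off-policy evaluation is therefore captured by the distribution of one random variable, $X_N$, with no extra factors of the horizon. The condition $\epsilon\le\sigma_{\min}$ is natural because the critic's error itself contributes noise. If the true values have TD errors with standard deviation at most $\sigma'$, then $\sigma'+\epsilon$ is a valid noise level for the critic.

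As $n\to\infty$, Equation (4) and monotone convergence give

$$n\epsilon^2r_n^2\to\mathbb E_\pi[X_N]=\sum_t\mathbb E[\sigma_t^2x_t^2].$$

When finite, this limit has the form of the Cramér–Rao bound of Jiang & Li (2016). We next consider what happens when it is infinite.

## 7 Are Per-Decision Traces Enough?

In this section, assume that the pairs with $\pi(a|s)>0$ include $y_0$ and form an irreducible chain $P_\pi$ under $\pi$. For $\kappa>1$, define the Rényi divergence rate

$$D_\kappa=\lim_{t\to\infty}\frac{\log\mathbb E_\pi[(\rho_1\cdots\rho_t)^{\kappa-1}]}{t(\kappa-1)}.$$

By the Perron–Frobenius theorem, $e^{(\kappa-1)D_\kappa}$ is the spectral radius of the matrix $Q_\kappa(y,y')=P_\pi(y,y')\rho(y')^{\kappa-1}$. The function $D_\kappa$ is continuous and nondecreasing. As $\kappa\downarrow1$, it tends to the Kullback–Leibler divergence rate $D_1$.

Let $L=1/\log(1/\gamma)$ be the horizon. If $LD_2<2$, importance sampling has finite variance and the minimax rate is $n^{-1/2}$. If $LD_2>2$, there is a unique $\kappa\in(1,2)$ with

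$$LD_\kappa=\frac{\kappa}{\kappa-1}.\tag{5}$$

**Theorem 5.** *Suppose $LD_2>2$, and hold everything except $n$ fixed. Measure error by the worst-case root mean squared error over $\|q_M-q\|\le\epsilon$.*

*(a) The minimax error is $\Theta\big(n^{-1/(LD_\kappa)}\big)$, and the clock trace attains it.*

*(b) The smallest error attainable by averaging the returns of a per-decision trace is $\Theta\big(n^{-1/(LD_2)}\big)$, even if the trace is chosen with knowledge of $n$ and $p$.*

*(c) For stationary per-decision traces, this smallest error does not tend to zero.*

*Proof.* See Appendix A.6. ∎

For example, suppose every state has two actions, with $b=(0.99,0.01)$ and $\pi=(0.9,0.1)$, and let $\gamma=0.9$. The exponents are $LD_\kappa\approx3.0$ and $LD_2\approx5.7$. Reaching error $\eta$ takes about $\eta^{-3.0}$ trajectories with the clock trace and about $\eta^{-5.7}$ with the best per-decision trace.

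When the policies do not depend on the state, strict Jensen's inequality shows that the exponents differ unless $\rho$ is constant on the support of $\pi$. As $\gamma\to1$, Equation (5) forces $\kappa\to1$, so their ratio tends to $D_2/D_1$, which can be arbitrarily large. For long horizons, the unavoidable cost is governed by the Kullback–Leibler divergence, whereas per-decision traces pay for the second moment of the ratios. Chatterjee & Diaconis (2018) found a related distinction for the sample size of ordinary importance sampling.

## 8 Conclusion

The recency heuristic can be derived from the trade-off that eligibility traces are meant to manage. Among all return estimators, the least variance at a given contraction modulus is attained by a trace that satisfies the heuristic, namely importance sampling with an index cap. Measuring recency on an importance-weighted clock comes within a factor of two without a model, and yields minimax-optimal off-policy evaluation up to a constant.

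These results have limits. They concern prediction under a maximum-norm bound on the critic's error, and stronger prior knowledge, such as a known reward delay, could favor other estimators. The constants in Theorem 4 are universal only when $\epsilon/\sigma_{\min}$ is bounded, although the rates in Theorem 5 hold for every fixed $\epsilon$. We have also not tested the clock trace experimentally. Its behavior in control, where the critic and both policies change during learning, remains open.

## A Proofs

For a bounded function $f$ of histories, write $f_t=f(H_t)$ and

$$(\Delta f)_t=f_t-\gamma\,\mathbb E[\rho_{t+1}f_{t+1}\mid H_t].$$

Collecting the terms containing each $f_t$ gives, for every trace,

$$\sum_{t\ge0}\mathbb E[z_t(\Delta f)_t]=f_0-\sum_{t\ge0}\mathbb E[c_tf_t].\tag{6}$$

If $f_t=0$ for all large $t$, this holds without any summability condition on $z$.

Let $M_f$ be the environment whose rewards are chosen so that $\delta_t=(\Delta f)_t+\sigma_t\xi_t$, with independent standard normal $\xi_t$. It satisfies Definition 1, and telescoping the discounted rewards gives $q_{M_f}=q+f$.

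### A.1 Proof of Lemma 1

In any environment, put $f=q_M-q$. The Bellman equation gives $\mathbb E[\delta_t\mid H_t]=(\Delta f)_t$. The series defining $G^z$ converges in $L^1$, and Equation (6) yields

$$\mathbb E[G^z]-q_M(y_0)=-\sum_t\mathbb E[c_tf_t].$$

Thus $\beta(z)\le\sum_t\mathbb E|c_t|$. Equality is attained in $M_f$ with $f_t=\operatorname{sign}(c_t)$.

The terms $z_t(\delta_t-(\Delta f)_t)$ are martingale differences, so their sum has variance at most $\sum_t\mathbb E[\sigma_t^2z_t^2]$, with equality in $M_0$. This proves the formula for $V(z)$.

For the last claim, we use a general bound. Let $W=\sum_tW_t$, where $W_t$ is a function of $H_t$ and $\sum_t\mathbb E|W_t|<\infty$. Put $U_t=\mathbb E[\sum_{k\ge t}W_k\mid H_t]$. The martingale $\mathbb E[W\mid H_t]$ has increments $U_t-\mathbb E[U_t\mid H_{t-1}]$, so

$$\operatorname{Var}[W]\le\sum_{t\ge1}\mathbb E[U_t^2].\tag{7}$$

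Take $W_t=z_t(\Delta f)_t$. The calculation behind Equation (6) gives

$$U_t=z_tf_t-\mathbb E\Big[\sum_{k>t}c_kf_k\Bigm|H_t\Big].$$

Under the recency heuristic the cuts are nonnegative, and

$$\mathbb E\Big[\sum_{k>t}c_k\Bigm|H_t\Big]=\gamma z_t-(1-\gamma)\,\mathbb E\Big[\sum_{k>t}z_k\Bigm|H_t\Big]\le z_t.$$

Hence $|U_t|\le2\|f\|z_t$ and $\operatorname{Var}[W]\le4\|f\|^2V(z)/\sigma_{\min}^2$. Since $G^z-q(y_0)$ is the sum of $W$ and the martingale above, adding their standard deviations completes the proof. ∎

### A.2 Proof of Theorem 1

**Linearization.** In $M_0$, the estimator $G$ is square integrable, and it has mean $q(y_0)$ because its modulus is finite. With expectations taken in $M_0$, define

$$u_t=\mathbb E[G\xi_t\mid H_t]/\sigma_t.$$

The spaces $\{g(H_t)\xi_t\}$ are orthogonal to each other and to the constants. The projection of $G$ onto the $t$-th space is $u_t\delta_t$. Therefore,

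$$V(G)\ge\sum_t\mathbb E[\sigma_t^2u_t^2]+\mathbb E[(G-G^u)^2].\tag{8}$$

Let $c_t^u$ be the cuts of $u$. Fix $m$, and set $f_t=\operatorname{sign}(c_t^u)$ for $t\le m$ and $f_t=0$ afterward. The likelihood ratio of $M_{\eta f}$ with respect to $M_0$ is

$$\exp\Big(\eta\sum_{t\le m}\frac{(\Delta f)_t\,\xi_t}{\sigma_t}-\frac{\eta^2}2\sum_{t\le m}\frac{(\Delta f)_t^2}{\sigma_t^2}\Big).$$

The sums are finite and their coefficients are bounded, so this ratio is differentiable in $L^2$ at $\eta=0$. By Equation (6), the bias of $G$ in $M_{\eta f}$ has derivative at zero equal to

$$\sum_t\mathbb E[u_t(\Delta f)_t]-f_0=-\sum_{t\le m}\mathbb E|c_t^u|.$$

This bias is at most $\beta(G)|\eta|$ in absolute value. Letting $m\to\infty$ gives $\sum_t\mathbb E|c_t^u|\le\beta(G)$.

**Repair.** Define $z$ by Equation (2). It satisfies the recency heuristic, and it is summable because $0\le z_t\le x_t$. Since $z_{t-1}\le u_{t-1}^+$, its cuts obey

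$$c_t=(\gamma\rho_tz_{t-1}-u_t^+)^+\le(\gamma\rho_tu_{t-1}^+-u_t^+)^+\le|c_t^u|.$$

Likewise, $c_0\le|c_0^u|$. Lemma 1 gives $\beta(z)\le\beta(G)$.

Finally, $0\le z_t\le u_t^+$ implies $z_t^2\le u_t^2$, with equality only if $z_t=u_t$. Equation (8) gives $V(z)\le V(G)$, and equality forces $G=G^u=G^z$ almost surely in $M_0$. ∎

### A.3 Proof of Theorem 2

**An auxiliary stopping problem.** Consider the equations

$$F(y,a)=\min\{1,\Phi(y,a)\},\qquad\Phi(y,a)=\sigma(y)^2a+\gamma\,\mathbb E_\pi[F(Y_1,\gamma\rho_1a)\mid Y_0=y],$$

for $a\ge0$. They define a $\gamma$-contraction on bounded functions $F$, so iteration from $F\equiv1$ converges uniformly to a solution. This solution takes values in $[0,1]$ and is continuous and nondecreasing in $a$. Backward induction on the iterates gives

$$\Phi(y,a)=\inf_{\tau\ge1}\mathbb E_\pi\Big[a\sum_{t<\tau}\gamma^t\sigma_t^2x_t+\gamma^\tau\Bigm|Y_0=y\Big],$$

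where $\tau$ ranges over bounded stopping times.

By Equations (1) and (3), $\Phi(y,a)<1$ exactly when $a<I(y)$. Continuity gives $\Phi(y,I(y))=1$. Thus $F=\Phi$ for $a\le I(y)$, and $F=1$ for $a\ge I(y)$.

**A certificate of optimality.** Set $f_t=F(Y_t,z_t^\star/\theta)$. Since $z_t^\star/\theta\le I(Y_t)$, we have $f_t=\Phi(Y_t,z_t^\star/\theta)$. Capping the second argument of $F$ at the index does not change its value, so $f_{t+1}=F(Y_{t+1},\gamma\rho_{t+1}z_t^\star/\theta)$. Consequently,

$$0\le f_t\le1,\qquad(\Delta f)_t=\sigma_t^2z_t^\star/\theta,\qquad f_t=1\text{ whenever }z^\star\text{ is cut at time }t.\tag{9}$$

The trace $z^\star$ is bounded and summable, so $V(z^\star)<\infty$. Applying Equation (6) to it gives

$$\theta f_0=V(z^\star)+\theta\beta(z^\star).\tag{10}$$

For any other trace $z$, the same equation gives $\theta\beta(z)\ge\theta f_0-\sum_t\mathbb E[\sigma_t^2z_tz_t^\star]$. Combining the two,

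$$V(z)+2\theta\beta(z)\ge V(z^\star)+2\theta\beta(z^\star)+\sum_t\mathbb E[\sigma_t^2(z_t-z_t^\star)^2].$$

Apply this to the trace that Theorem 1 associates with $G$. Both the variance bound and the equality case follow.

**The range of the modulus.** For a trace satisfying the recency heuristic, summing the cuts gives

$$\beta(z)=1-(1-\gamma)\sum_t\mathbb E[z_t].\tag{11}$$

Each $z_t^\star$ is continuous in $\theta$ and is bounded by $x_t$. It tends to $0$ as $\theta\to0$ and to $x_t$ as $\theta\to\infty$. By dominated convergence, $\beta(z^\star)$ is continuous with limits $1$ and $0$. ∎

### A.4 Proof of Theorem 3

A trace satisfies the recency heuristic exactly when $z_t=x_tw_t$, where $1\ge w_0\ge w_1\ge\dots\ge0$ along every path possible under $\pi$. Equations (1) and (11) then give

$$\beta(z)=\mathbb E_\pi[1-w_N],\qquad V(z)=\mathbb E_\pi\Big[\sum_{t\le N}(X_t-X_{t-1})w_t^2\Big],\tag{12}$$

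with $X_{-1}=0$.

For the clock trace, $w_t=\theta/(\theta+X_t)$ is nonincreasing, and $\beta(z^\theta)=\Psi(\theta)$. Moreover,

$$\sum_{t\le N}(X_t-X_{t-1})w_t^2\le\sum_{t\le N}\Big(\frac{\theta^2}{\theta+X_{t-1}}-\frac{\theta^2}{\theta+X_t}\Big)=\frac{\theta X_N}{\theta+X_N},$$

which proves the variance bound.

For the converse, Theorem 1 lets us assume that $G$ comes from a trace satisfying the heuristic. Since $w_t\ge w_N$ for $t\le N$ and $w_N\in[0,1]$,

$$\theta\beta(z)+V(z)\ge\mathbb E_\pi\big[\theta(1-w_N)^2+X_Nw_N^2\big]\ge\mathbb E_\pi\Big[\frac{\theta X_N}{\theta+X_N}\Big]=\theta\Psi(\theta).$$

The second inequality minimizes a quadratic in $w_N$. ∎

### A.5 Proof of Theorem 4

**Part (a).** We restrict to a hard one-dimensional subproblem, following Donoho (1994). By the continuity shown in Appendix A.3, we can choose $\theta>0$ with $\theta=n\epsilon^2\beta(z^\star)$. Write $\beta=\beta(z^\star)$ and $V=V(z^\star)$, and let $f$ be as in Equation (9). The environments $M_{\eta f}$ with $|\eta|\le\epsilon$ have critic error at most $\epsilon$ and true value $q(y_0)+\eta f_0$.

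The law of the state-action paths does not depend on $\eta$. Given these paths, the standardized TD errors are independent unit-variance Gaussians with means $\eta\sigma_tz_t^\star/\theta$. These means are almost surely square summable because $V<\infty$. The model is therefore a conditional Gaussian shift, with Fisher information $J=nV/\theta^2$.

The van Trees inequality (Gill & Levit, 1995) states that every estimator of $\eta$ has Bayes mean squared error at least $1/(J+J_0)$. Here $J_0$ is the Fisher information of an absolutely continuous prior density vanishing at the endpoints. The density proportional to $(1-\eta^2/\epsilon^2)^2$ on $[-\epsilon,\epsilon]$ has $J_0=10/\epsilon^2$. Using $1/\epsilon^2=n\beta/\theta$ and Equation (10),

$$10\,\mathcal R_n\ge\frac{f_0^2}{nV/\theta^2+1/\epsilon^2}=\frac{\theta f_0}n=\epsilon^2\beta^2+\frac Vn.$$

Now apply Theorem 3 with parameter $n\epsilon^2r_n$. With $a=\beta/r_n$, it gives $V/n\ge(1-a)\epsilon^2r_n^2$. Therefore,

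$$10\,\mathcal R_n\ge(a^2+1-a)\,\epsilon^2r_n^2\ge\tfrac34\,\epsilon^2r_n^2.$$

**Part (b).** By Lemma 1 and Theorem 3, the average of $n$ clock returns has mean squared error at most

$$\epsilon^2\Psi(\theta)^2+(1+2\epsilon/\sigma_{\min})^2\,\theta\Psi(\theta)/n.\tag{13}$$

Substitute $\theta=n\epsilon^2r_n$ and use Equation (4).

**Part (c).** Form four batches of $m=\lfloor n/4\rfloor$ trajectories. Put $r=r_m$ and $\theta_m=m\epsilon^2r$. Within one batch, let $\hat\Psi(\theta)$ be the sample mean of $1-(1-\gamma)\sum_tz_t^\theta$. It is unbiased for $\Psi(\theta)$ by Equation (11).

The recency heuristic gives $(1-\gamma)\mathbb E[\sum_{k\ge t}z_k^\theta\mid H_t]\le z_t^\theta$. Equation (7) therefore shows that, for $\theta\le\theta_m$,

$$\operatorname{Var}[\hat\Psi(\theta)]\le\frac{\theta\Psi(\theta)}{m\sigma_{\min}^2}\le\frac{\theta_mr}{m\sigma_{\min}^2}\le r^2.$$

Almost surely, $\sum_tx_t<\infty$, so $\hat\Psi$ is continuous and decreasing with limit $1$ at zero. Let $\hat\theta$ be the unique positive solution of $\theta=m\epsilon^2\hat\Psi(\theta)$. For $k>1$, consider two events.

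- If $\hat\theta>k\theta_m$, then $\hat\Psi(\theta_m)\ge\hat\Psi(\hat\theta)>kr$, although $\hat\Psi(\theta_m)$ has mean $r$.
- If $\Psi(\hat\theta)>kr$, then $kr<1$ and $\hat\theta<\theta'$, where $\theta'<\theta_m$ solves $\Psi(\theta')=kr$. Hence $\hat\Psi(\theta')\le\hat\Psi(\hat\theta)<r$, although $\hat\Psi(\theta')$ has mean $kr$.

By Chebyshev's inequality, each event has probability at most $(k-1)^{-2}$.

Let $\bar\theta$ be the median of the solutions from the first three batches. Either event can hold for $\bar\theta$ only if it holds in two batches, which has probability at most $3(k-1)^{-4}$. Thus $\mathbb E[\bar\theta/\theta_m]$ and $\mathbb E[\Psi(\bar\theta)^2/r^2]$ are bounded by universal constants.

Average the clock returns of the fourth batch using $\bar\theta$. Since $\theta\Psi(\theta)\le r\max\{\theta,\theta_m\}$, Equation (13) bounds the mean squared error by

$$\epsilon^2r^2\,\mathbb E\big[\Psi(\bar\theta)^2/r^2+9\max\{1,\bar\theta/\theta_m\}\big]\le C'\epsilon^2r_m^2$$

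for a universal $C'$.

Finally, $\theta_n=n\epsilon^2r_n$ solves $\theta/\Psi(\theta)=n\epsilon^2$, so it increases with $n$. Then so does $n\epsilon^2r_n^2=\theta_n\Psi(\theta_n)$. Hence $r_m^2\le(n/m)r_n^2\le7r_n^2$, and part (a) completes the proof. ∎

### A.6 Proof of Theorem 5

The symbols $\asymp$, $\lesssim$, and $\gtrsim$ hide positive constants that depend only on the fixed problem. Let $\chi=\gamma^2e^{D_2}>1$, and let $g_\kappa$ and $g_2$ be positive right Perron eigenvectors of $Q_\kappa$ and $Q_2$. Define

$$W_t=\gamma^tx_t^{\kappa-1}g_\kappa(Y_t),\qquad W_t'=\gamma^tx_t\,g_2(Y_t).$$

Under $\pi$, the process $W_t$ is a martingale by Equation (5), and $\mathbb E_\pi[W_{t+1}'\mid H_t]=\chi W_t'$. In particular, $\mathbb E[x_t^2]\asymp\chi^t$.

**Part (a).** We use the classical Cramér–Lundberg martingale argument. For $\theta>1$, let $\tau$ be the first time that $x_t\ge\theta$, with $\gamma^\infty=0$. The ratios are bounded, so $x_\tau\asymp\theta$ when $\tau<\infty$. On $\{\tau>m\}$, we have $W_m\lesssim\gamma^m\theta^{\kappa-1}$, which vanishes as $m\to\infty$. Optional stopping gives $\mathbb E_\pi[W_\tau;\tau<\infty]=g_\kappa(y_0)$, and so

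$$\mathbb E_\pi[\gamma^\tau]\asymp\theta^{1-\kappa}.$$

Under $\pi$, the event $\{N\ge\tau\}$ has probability $\mathbb E_\pi[\gamma^\tau]$, and on it $X_N\ge\sigma_{\min}^2\theta$. Thus $\Psi(\theta)\gtrsim\theta^{1-\kappa}$.

For the reverse bound, consider the trace $z_t=x_t\mathbf 1\{t<\tau\}$, whose modulus is $\mathbb E_\pi[\gamma^\tau]$. Summing the expected increments of $W'$ gives

$$(\chi-1)\,\mathbb E_\pi\Big[\sum_{t<\tau\wedge m}W_t'\Big]\le\mathbb E_\pi[W'_{\tau\wedge m}]\lesssim\theta\,\mathbb E_\pi[\gamma^{\tau\wedge m}].$$

Letting $m\to\infty$ and using Equation (12) shows that $V(z)\lesssim\theta^{2-\kappa}$. Theorem 3 then gives $\Psi(\theta)\le\beta(z)+V(z)/\theta\lesssim\theta^{1-\kappa}$.

Since $\theta_n\to\infty$, Equation (4) yields $r_n\asymp(nr_n)^{1-\kappa}$. Therefore $r_n\asymp n^{-(\kappa-1)/\kappa}=n^{-1/(LD_\kappa)}$, and Theorem 4(a,b) proves the claim.

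**Part (b).** Take a per-decision trace with modulus $\beta$ and variance $V$. By the environments used in Appendix A.1, the average of $n$ returns has worst-case mean squared error at least

$$\max\{\epsilon^2\beta^2,\ V/n\}.\tag{14}$$

It suffices to consider small $\beta$. If $\beta=0$, then $z_t=x_t$ and $V=\infty$, so assume $\beta>0$.

On paths possible under $\pi$, write $w_t=z_t/x_t=\prod_{j=0}^t\lambda_j(Y_j)$, with $w_{-1}=1$. Equation (1) and Lemma 1 give

$$\gamma^t\,\mathbb E_\pi\big[|w_{t-1}|\,|1-\lambda_t(Y_t)|\big]\le\beta.$$

The nonzero probabilities $P_\pi^t(y_0,y)$ have a lower bound $p_0>0$. Indeed, along each residue class of the period, they either vanish identically or converge to a positive limit.

Let $m$ be the largest integer with $4\beta\gamma^{-m}\le p_0(1-\gamma)$. We show by induction that $w_t\ge1/2$ for all $t\le m$. If $w_{t-1}\ge1/2$ on every possible path, then

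$$|1-\lambda_t(y)|\le2\beta\gamma^{-t}/p_0\tag{15}$$

for each $y$ reachable at time $t$. Together with the same bound at earlier times, this gives

$$w_t\ge1-\sum_{j\le t}2\beta\gamma^{-j}/p_0\ge\tfrac12.$$

Since $\gamma^m\asymp\beta$, it follows that

$$V\gtrsim\mathbb E[x_m^2]\asymp\chi^m\asymp\beta^{2-LD_2}.$$

Expression (14) is therefore at least of order $n^{-2/(LD_2)}$.

Conversely, the per-decision trace $z_t=x_t\mathbf 1\{t<m\}$ has modulus $\gamma^m$ and variance of order $\chi^m$. By Lemma 1, choosing $\gamma^m\asymp n^{-1/(LD_2)}$ attains this rate.

**Part (c).** For a stationary trace, $\lambda_t=\lambda$ for $t\ge1$. By irreducibility, every pair is reachable at some time in $\{1,\dots,m_0\}$ for a fixed $m_0$. When $\beta$ is small enough that $m\ge m_0$, Equation (15) gives $\lambda(y)\ge1-C\beta$ for all $y$, where $C$ depends only on the problem. Hence

$$V\gtrsim\sum_{t\ge0}(1-C\beta)^{2t}\chi^t.$$

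Because $\chi>1$, there is a $\beta_0>0$ such that $V=\infty$ whenever $\beta<\beta_0$. Expression (14) is then at least $\epsilon^2\beta_0^2$ for every stationary trace and every $n$. ∎
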